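# Trading the order of comparisons for their number in agnostic learning with unknown utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agnostic learning with unknown utilities, a learner chooses a decision rule by asking an expert to compare two ways of deciding $k$ instances. Bhatia, Bartlett, Dragan and Steinhardt showed that order $k\asymp1/\epsilon$ is necessary and sufficient for excess risk $\epsilon$. Their learner elicits each sampled point separately, so it asks about $\epsilon^{-2}$ questions however large $k$ is. We ask whether harder questions can replace many easier ones, and at what rate.

We determine this rate up to logarithmic factors. For classes with shatter exponent $d\ge2$, and every order $k\gtrsim1/\epsilon$, the minimax number of comparisons is
$$\tilde\Theta\Big(\epsilon^{-2}k^{-1/(d-1)}+\epsilon^{-2d/(d+1)}\Big).$$
This is polynomially below $\epsilon^{-2}$ already at the smallest usable order. Larger orders give a further polynomial saving exactly when $d>3$. The bound is a case of a minimax formula that holds for every profile of covering numbers. We also find the exact dependence on the dual shatter exponent. For linear rules in $\mathbb R^d$, we show that order $O(1/\epsilon)$ is as economical as unlimited order.

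## 1 Introduction

Some mistakes cost more than others, and experts are better at comparing costs than at stating them. Bhatia, Bartlett, Dragan and Steinhardt [BBDS21] modelled this with the *$k$-comparison oracle*. The learner presents $k$ instances and two lists of decisions, and the expert says which list has the larger total utility. The utility is an arbitrary bounded function. They proved that the best worst-case excess risk is of order $1/k$.

The order measures the difficulty of one question. The expert's burden also depends on how many questions there are. The Comptron algorithm of [BBDS21] spends $O(\log k)$ comparisons on each of $n$ sampled points, and a VC class calls for $n\asymp\epsilon^{-2}$. Raising the order therefore only increases its count. That paper gives no lower bound on the number of comparisons.

A small example suggests that the count should fall. To choose between two rules, we need their average utility difference over about $\epsilon^{-2}$ points. One comparison can pool $k$ of these points, so we might hope to ask only $1/(k\epsilon^2)$ questions. With many rules, however, a pool assembled for one pair may say almost nothing about another. A utility elicited at a single point can be reused for every rule. The problem is to find the best balance between pooling and reuse, and to show that no adaptive design does better.

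**Our Contributions.** We give a learner that decomposes the class into scales and, at each scale, either pools or elicits single points. We prove that it is minimax optimal for every profile of covering numbers and every order $k\gtrsim1/\epsilon$, up to logarithmic factors in the count and the accuracy. The lower bound holds even if the expert reports the exact utility difference in each comparison. We then determine the trade-off for VC classes in terms of their primal and dual shatter exponents.

As in [BBDS21], learners are proper and decisions are binary. We do not address running time.

**Paper Organization.** Section 2 sets up the problem and Section 3 summarizes the results. Section 4 proves the bounds for covering profiles. Section 5 treats VC classes and linear rules. Related work and the proofs of technical lemmas are in the appendices.

## 2 Problem formulation

Let $\mathcal F$ be a class of rules $f:\mathcal X\to\{0,1\}$, let $\mathcal D$ be a distribution on $\mathcal X$, and let $u:\mathcal X\times\{0,1\}\to[0,1]$ be unknown. Define
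$$g(x)=u(x,1)-u(x,0),\qquad V(h)=\mathbb E_{x\sim\mathcal D}[g(x)h(x)].$$
Every function $g:\mathcal X\to[-1,1]$ arises from some utility. The excess risk of $f$ is $\sup_{f'\in\mathcal F}V(f')-V(f)$. We make the usual measurability assumptions.

**Comparison Oracle.** A $k$-comparison specifies instances $x_1,\dots,x_k$, with repetition allowed, and two decisions $y_i,y_i'$ for each. It returns $\mathbb I[\sum_iu(x_i,y_i)\ge\sum_iu(x_i,y_i')]$. Equivalently, it returns
$$\mathbb I\Big[\sum_xw(x)g(x)\ge0\Big]$$
for a chosen integer vector $w$ with $\|w\|_1\le k$.

For $k=\infty$ we allow every finitely supported real $w$. When $\mathcal D$ has finite support, as in all our lower bounds, this includes comparing the expected utilities of any two rules.

We work with noiseless answers. If answers are flipped independently with probability at most $\eta<1/2$, majority voting extends an upper bound of $q$ queries at the cost of a factor $O((1-2\eta)^{-2}\log 2q)$.

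**Problem Statement.** Consider randomized adaptive learners that know $\mathcal F$ and $\mathcal D$. For every $u$, the learner must output a rule in $\mathcal F$ with excess risk at most $\epsilon$, with probability at least $3/4$. Let $Q_k(\mathcal F,\mathcal D,\epsilon)$ be the smallest budget of $k$-comparisons that permits this. In Section 5, the learners need only unlabeled samples from $\mathcal D$.

An *$r$-cover* is a subset of $\mathcal F$ that contains, for each $f\in\mathcal F$, a rule $f'$ with $\Pr_{\mathcal D}[f\ne f']\le r$. A *profile* is a nonincreasing function $N:(0,1]\to\{1,2,\dots\}$. Let $Q_k(N,\epsilon)$ be the supremum of $Q_k(\mathcal F,\mathcal D,\epsilon)$ over all pairs that have an $r$-cover of size at most $N(r)$ for every $r$.

Throughout, $0<\epsilon\le1/2$. The letters $c,C$ denote positive constants that may change between occurrences, and $P_W$ is the orthogonal projection onto a subspace $W$.

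## 3 Main results

Order $\Omega(1/\epsilon)$ is needed in general, whatever the number of queries [BBDS21, Theorem 3]. Our results cover the whole range above this threshold.

### 3.1 The trade-off for a covering profile (Section 4)

Define
$$\Psi_k(N,\epsilon)=\sup_{\epsilon\le r\le1}\ \min\left\{\frac{r\log N(r)}{\epsilon^2},\ \ N(r)\Big(1+\frac{r^2}{k\epsilon^2}\Big)\right\},\tag{1}$$
where an empty supremum is zero. At scale $r$, the first term is the cost of eliciting one shared sample point by point. The second is the cost of assembling separate pools for each rule.

**Theorem 1 (Informal).** *For every profile $N$ and every $k\ge128/\epsilon$, the minimax number of comparisons $Q_k(N,\epsilon)$ equals $\Psi_k(N,\epsilon)$, up to logarithmic factors in the count and in $\epsilon$.*

Theorems 2 and 3 are the precise statements. Three examples show the range of behavior.

| Profile | Number of comparisons, up to logarithms |
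|---|---|
| $N(r)=m\ge2$ | $\min\{\epsilon^{-2}\log m,\ m+m/(k\epsilon^2)\}$ |
| $N(r)=\lceil2r^{-d}\rceil$, $d\ge2$ | $\epsilon^{-2}k^{-1/(d-1)}+\epsilon^{-2d/(d+1)}$ |
| $\log N(r)\asymp r^{-\gamma}$, $\gamma>0$ | $\epsilon^{-2}+\epsilon^{-1-\gamma}$ |

In the first row, the supremum is attained at $r=1$. For the second, put
$$\delta_k=\max\{\epsilon^{2/(d+1)},\,k^{-1/(d-1)}\}.\tag{2}$$
The first term of (1) is $\tilde O(\delta_k/\epsilon^2)$ for $r\le\delta_k$, and the second is $O(\delta_k/\epsilon^2)$ for $r\ge\delta_k$. Both are $\Omega(\delta_k/\epsilon^2)$ at $r=\delta_k$. In the third row, the first term is the smaller one whenever $r\le c\log^{-1/\gamma}(1/\epsilon)$.

Thus the saving can be linear in $k$, a fractional power of $k$, or absent. Since $k\Psi_k$ is nondecreasing in $k$, the saving is in the number of judgments and not in the total number of instances shown.

### 3.2 VC classes and linear rules (Section 5)

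If a class has primal and dual shatter exponents $d$ and $d^*$, a third strategy is available: pool instances that most rules treat alike. Theorem 4 shows that the minimax count becomes
$$\tilde\Theta\Big(\epsilon^{-2}\min\{\delta_k,\ \epsilon^{2/(d^*+1)}\}\Big).$$
Raising the order beyond $1/\epsilon$ therefore gives a polynomial saving exactly when $3<d<d^*$.

For example, take $d=5$ and $d^*\ge7$. The count is about $\epsilon^{-7/4}$ at order $1/\epsilon$. It falls to $\epsilon^{-5/3}$ at order $\epsilon^{-4/3}$ and then stays there.

For linear rules in $\mathbb R^d$, Theorem 5 gives $\tilde\Theta(\epsilon^{-2d/(d+1)})$ at every order $k\ge256/\epsilon$.

## 4 Query complexity under a covering profile

### 4.1 Upper bounds by pooling

Let $K$ be the largest power of two with $2K\le k$, so that $K>k/4$. A *batch* $B$ is a list of $K$ pairs $(x_j,\sigma_j)$ with $\sigma_j\in\{-1,1\}$. Its mean is
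$$\bar g(B)=\frac1K\sum_j\sigma_jg(x_j).$$

Comptron measures a single utility gap by binary search against copies of a reference point. We first show that a batch mean can be measured at the same cost. The extra step is to find one reference point that dominates every batch mean without examining every point.

> **Algorithm 1: Weighing batches $B_1,\dots,B_M$**
>
> 1. In a working copy of each batch, query the sign of the total. Reverse all signs if it is negative.
> 2. Repeatedly compare the two halves of each working copy and keep a half with the larger total, until one signed point remains.
> 3. Find the survivor $(x_\star,\sigma_\star)$ of largest value. Write $\rho=\sigma_\star g(x_\star)$.
> 4. For each original batch, use binary search to find the largest $j\in\{-K,\dots,K\}$ with $K\bar g(B_i)\ge j\rho$. Output $z_i=j/K$.

**Lemma 1.** *Algorithm 1 uses at most $M(2\log_2K+4)$ comparisons of order $k$. The number $\rho$ lies in $[0,1]$, and $|\rho z_i-\bar g(B_i)|\le1/K$ for every $i$.*

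*Proof.* After step 1, the $i$th working copy has mean $|\bar g(B_i)|$. Keeping the larger half never lowers the mean, so $\rho\ge\max_i|\bar g(B_i)|$. The test in step 4 is therefore monotone in $j$ and holds at $j=-K$. It involves at most $2K$ instances, and its outcome satisfies $0\le\bar g(B_i)-\rho z_i\le\rho/K$. The four steps cost at most $1$, $\log_2K$, $1$ and $\log_2K+2$ queries per batch. ∎

The learner never learns $\rho$. It does not need to, since a maximizer of an estimate $\hat V$ also maximizes $\rho\hat V$. We always draw all batches first and weigh them in a single call, so all estimates share one $\rho$.

**Lemma 2 (Two estimators).** *Let $H$ be a finite set of functions $h:\mathcal X\to[-1,1]$ with $\mathbb E|h|\le p$. Let $0<\alpha\le p$, $0<\beta<1$ and $\ell=\log(4|H|/\beta)$. There are estimates $\hat V(h)$ such that, with probability at least $1-\beta$,*
$$|\rho\hat V(h)-V(h)|\le\alpha+2p/K\qquad\text{for all }h\in H.$$
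*They can be computed by weighing either*

*(a) $\lceil4p\ell/\alpha^2\rceil$ batches, or*

*(b) at most $|H|\lceil2p^2\ell/(K\alpha^2)\rceil$ batches, provided that all $h$ take values in $\{-1,0,1\}$.*

The proof is in Appendix B. The learner applies the cheaper estimator at each scale of a chain of covers.

**Theorem 2 (Upper bound).** *For every profile $N$ and every $128/\epsilon\le k\le\infty$,*
$$Q_k(N,\epsilon)\le C\log^5(1/\epsilon)\,\Psi_k(N,\epsilon/4).$$
*The learner succeeds with probability at least $7/8$.*

*Proof.* Replacing $k$ by $\min\{k,\lceil128/\epsilon^2\rceil\}$ changes the right side by a factor of at most two. We may therefore assume $\log k=O(\log(1/\epsilon))$.

**The chain.** Put $r_j=2^{-j}$, and let $J$ be the first index with $r_J\le\epsilon/2$. Let $\mathcal C_j$ be a smallest $r_j$-cover, so that $|\mathcal C_0|=1$. For $j\ge1$, give each $f\in\mathcal C_j$ a parent in $\mathcal C_{j-1}$ within distance $2r_j$. Call the difference between a rule and its parent a *link*.

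Every $f\in\mathcal C_J$ is the root plus one link $h_j(f)$ from each level. Level $j$ has at most $N_j=N(r_j)$ links, each with $\mathbb E|h|\le2r_j$. A level with $|\mathcal C_j|=1$ contributes the same link to every $f$, and we skip it.

**Accuracy.** At each remaining level, use the cheaper part of Lemma 2 with
$$p=2r_j,\qquad \alpha=\frac{\epsilon}{8J},\qquad \beta=\frac1{8J}.$$
Output a maximizer over $\mathcal C_J$ of $\hat V(f)=\sum_j\hat V(h_j(f))$, where the sum is over these levels.

With probability at least $7/8$, there is a number $v_0$ such that every $f\in\mathcal C_J$ satisfies
$$|\rho\hat V(f)+v_0-V(f)|\le J\alpha+\frac4K\sum_{j\ge1}r_j\le\frac\epsilon8+\frac{16}k\le\frac\epsilon4.$$
The excess risk is then at most $r_J+\epsilon/2\le\epsilon$.

**Cost.** At a level that is not skipped, $N_j\ge2$. Put $\ell_j=\log(32JN_j)$. The two estimators use
$$O\Big(\frac{J^2\ell_jr_j}{\epsilon^2}\Big)\qquad\text{and}\qquad O\Big(J^2\ell_jN_j\Big(1+\frac{r_j^2}{k\epsilon^2}\Big)\Big)$$
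batches. We always have $\ell_j=O(J\log N_j)$. If $N_j\le(4/\epsilon)^4$, we also have $\ell_j=O(J)$. If $N_j>(4/\epsilon)^4$, then at $r=r_j$ the first term in the definition of $\Psi_k(N,\epsilon/4)$ is the smaller one.

Since $r_j>\epsilon/4$, in both cases the cheaper estimator uses $O(J^3)\Psi_k(N,\epsilon/4)$ batches. There are at most $J$ levels, and each batch costs $O(J)$ comparisons. ∎

### 4.2 Information-theoretic lower bounds

A general learner could use overlapping pools, cancel one answer against another, and concentrate adaptively on promising rules. The next theorem shows that none of this improves the minimax rate.

**Theorem 3 (Lower bound).** *Let $N$ be a profile, let $1\le k\le\infty$, and put $L=\log\big((2+\log N(\epsilon))/\epsilon\big)$. Then*
$$Q_k(N,\epsilon)\ge cL^{-3}\,\Psi_k\big(N,C\sqrt L\,\epsilon\big).$$
*This holds even if each query returns the exact value of $\sum_xw(x)g(x)$.*

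The proof has two parts. First, the queries of a successful learner must span a subspace that is correlated with many rules. Second, for a random class, a few low-order queries cannot span such a subspace.

We state the first part for a *linear game*. Let $\mathcal A\subset\mathbb R^n$ be finite, with $\|a\|_2^2\le s$ for all $a\in\mathcal A$. A vector $\xi=(\xi^1,\dots,\xi^t)\in[-1,1]^{tn}$ is hidden. The player adaptively chooses $q$ vectors from an allowed set and sees their exact inner products with $\xi$. It then outputs $\hat a^1,\dots,\hat a^t\in\mathcal A$, and its regret is
$$\frac1{tn}\sum_{b=1}^t\max_{a\in\mathcal A}\langle a-\hat a^b,\xi^b\rangle.$$

**Lemma 3.** *Put $\ell=\log(100t(n+|\mathcal A|))$ and assume $s\ge48^2\ell$. Let $v_1,\dots,v_m\in[-1,1]^n$ satisfy*
$$\max_{a,a'\in\mathcal A}\langle a-a',v_i\rangle\ge s/6\qquad\text{for every }i.$$
*Let $v_{b,i}\in\mathbb R^{tn}$ equal $v_i$ in block $b$ and zero elsewhere. Suppose that, for every $\xi$, a player has regret at most $\sqrt s/(100n)$ with probability at least $3/4$. Then some subspace $W$ spanned by $q$ allowed vectors satisfies*
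$$\frac1{tm}\sum_{b,i}\|P_Wv_{b,i}\|_2^2\ge\frac{cs}{\ell}.$$

**Lemma 4.** *Fix $k$ and $0<p\le1/4$. Let $A$ be an $m\times n$ matrix of independent Bernoulli$(p)$ entries, and obtain $\tilde A$ by subtracting $p$ from each entry. Suppose $\ell\ge\log(100(m+n))$ and $np\ge C\ell$. With probability at least $0.9$, the following all hold.*

*(a) Each row of $A$ has between $np/2$ and $2np$ ones.*

*(b) $\|\tilde A\|_{\rm op}^2\le Cp(m+n)\ell$.*

*(c) If $k<\infty$, then for every $q$ and every subspace $W$ spanned by $q$ integer vectors of $\ell_1$-norm at most $k$,*
$$\|\tilde AP_W\|_F^2\le Cq(mp+k\ell).$$

Both lemmas are proved in Appendix B. The order enters only through (c). That bound is uniform over spans, so it covers all linear combinations of answers.

Given $A$, let $\mathcal A$ consist of its rows and the zero vector. Let $\mathcal F_{A,t}=\mathcal A^t$, viewed as a class of rules on $[t]\times[n]$, and let $\mathcal D$ be uniform.

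**Proposition 1.** *Let $p\le1/4$, $n=\lfloor p/(10^4\epsilon^2)\rfloor$ and $\ell=\log(100t(n+m+1))$. Suppose that $np\ge C\ell$ and that $A$ satisfies (a)–(c). Then, even with exact answers,*
$$Q_k(\mathcal F_{A,t},\mathcal D,\epsilon)\ge c\ell^{-2}\,t\min\{m,n\},\tag{3}$$
$$Q_k(\mathcal F_{A,1},\mathcal D,\epsilon)\ge c\ell^{-2}\min\{n,\ m(1+np/k)\}.\tag{4}$$

*Proof.* The learning problem is the linear game with $\xi=g$ and $s=2np$. The choice of $n$ gives $\epsilon\le\sqrt s/(100n)$. Let $a_i$ and $v_i$ be the rows of $A$ and $\tilde A$. By (a),
$$\langle a_i-0,v_i\rangle=(1-p)\|a_i\|_1\ge 3np/8\ge s/6.$$
For a successful learner with $q$ queries, Lemma 3 gives a subspace $W$ with
$$\sum_{b,i}\|P_Wv_{b,i}\|_2^2\ge c\,tmnp/\ell.\tag{5}$$

The vectors $v_{b,i}$ are the rows of a block-diagonal matrix with blocks $\tilde A$. The left side of (5) is therefore at most $q\|\tilde A\|_{\rm op}^2$, and (b) gives (3).

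For $t=1$ and finite $k$, combining (5) with (c) gives
$$q\ge\frac{c\,mnp}{\ell^2(mp+k)}\ge c\ell^{-2}\min\{n,\ mnp/k\}.$$
Together with (3), this proves (4). For $k=\infty$, (4) is a case of (3). ∎

*Proof of Theorem 3.* Fix $r\in[C\sqrt L\,\epsilon,1]$. We may assume $N(r)\ge2$, since other scales contribute zero to (1). Set
$$p=\frac r4,\quad n=\Big\lfloor\frac{p}{10^4\epsilon^2}\Big\rfloor,\quad m=\min\{N(r)-1,\,n\},\quad t=\Big\lfloor\frac{\log N(r)}{\log(m+1)}\Big\rfloor.$$
Then $t\ge1$ and $\ell=O(L)$. If the constant in the lower bound on $r$ is large enough, then $n\asymp r/\epsilon^2$ and $np$ is large enough for Lemma 4 and Proposition 1. Fix a matrix $A$ given by Lemma 4.

Every rule of $\mathcal F_{A,t}$ is within distance $r/2$ of the zero rule, and $|\mathcal F_{A,t}|\le(m+1)^t\le N(r)$. Since $N$ is nonincreasing, the class obeys the profile at every scale.

*Case 1: $N(r)\le n+1$.* Here $t=1$, $m\ge N(r)/2$ and $\log N(r)=O(L)$. Inequality (4) gives
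$$Q_k(N,\epsilon)\ge cL^{-3}\min\Big\{\frac{r\log N(r)}{\epsilon^2},\ N(r)\Big(1+\frac{r^2}{k\epsilon^2}\Big)\Big\}.\tag{6}$$

*Case 2: $N(r)>n+1$.* Here $m=n$ and $t\ge c\log N(r)/L$, so (3) gives (6).

Take the supremum over $r$. Both terms in (6) decrease when $\epsilon$ is replaced by $C\sqrt L\,\epsilon$, so the theorem follows. ∎

## 5 Guarantees for VC classes and linear rules

A class has *primal exponent* $d$ if its rules induce $O(j^d)$ patterns on any $j$ instances. It has *dual exponent* $d^*$ if the instances induce $O(j^{d^*})$ patterns on any $j$ rules. A class of VC dimension $d$ has primal exponent $d$, although the converse fails.

In this section $d,d^*\ge2$ are fixed integers. Constants may depend on them and on the constants in these two bounds. The tilde hides powers of $\log(1/\epsilon)$.

**Theorem 4.** *With $\delta_k$ as in (2), let $\delta_\star=\min\{\delta_k,\epsilon^{2/(d^*+1)}\}$.*

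*(a) Let $\mathcal F$ have exponents $(d,d^*)$, and let $k\ge256/\epsilon$. Under any unknown $\mathcal D$, excess risk $\epsilon$ is achievable with probability $3/4$ from $O(\epsilon^{-2})$ unlabeled samples and $\tilde O(\delta_\star/\epsilon^2)$ comparisons of order $k$.*

*(b) There is a single class $\mathcal F$ with exponents $(d,d^*)$ such that, for all sufficiently small $\epsilon$ and all $1\le k\le\infty$,*
$$\sup_{\mathcal D}Q_k(\mathcal F,\mathcal D,\epsilon)\ge\frac{c\,\delta_\star}{\epsilon^2\log^2(1/\epsilon)}.$$

The upper bound $\tilde O(\delta_k/\epsilon^2)$ uses only the primal exponent. For $d^*=2d$ and $k\ge1/\epsilon$, we have $\delta_\star=\delta_k$. Together these facts give the formula in the abstract.

We use Haussler's packing lemma in the following form [Hau95; Mat99, Lemma 5.14]: *a class with primal exponent $d$ has $r$-covers of size $O(r^{-d})$, uniformly over finitely supported distributions.* The usual statement is for uniform distributions, and duplicating points gives this form.

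Applied to the dual class, the lemma produces pools that many rules can share.

**Proposition 2.** *Let $\mathcal F$ be a finite class with dual exponent $d^*$, let $\mathcal D$ have finite support, and let $k\ge128/\epsilon$. Excess risk $\epsilon$ is achievable with probability $7/8$ from $\tilde O\big(\epsilon^{-2d^*/(d^*+1)}\log^2(2|\mathcal F|)\big)$ comparisons of order $k$.*

For the lower bound, we need the random class to have the correct exponents.

**Lemma 5.** *Let $A$ be an $m\times n$ Bernoulli$(p)$ matrix with $p\le1/4$, $m\le p^{-d}$ and $n\le p^{-d^*}$. With probability at least $0.98$, the class $\mathcal F_{A,1}$ has exponents $(d,d^*)$, with constants depending only on $d$ and $d^*$.*

Both statements are proved in Appendix C.

*Proof of Theorem 4.* (a) The class has finite VC dimension, and $g$ is a fixed bounded function. The standard VC and contraction bounds [BM02] therefore apply. With probability $7/8$, a sample of size $O(\epsilon^{-2})$ approximates every $V(f)$ to within $\epsilon/4$.

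It remains to learn to accuracy $\epsilon/2$ under the empirical distribution, which is known. Haussler's lemma, Theorem 2 and the calculation after (2) give $\tilde O(\delta_k/\epsilon^2)$ comparisons. The class has $O(\epsilon^{-2d})$ patterns on the sample, so Proposition 2 gives $\tilde O(\epsilon^{-2d^*/(d^*+1)})$ comparisons. Use the cheaper learner.

(b) First fix $\epsilon$ and $k$. Put
$$p=\delta_\star,\qquad m=\lfloor p^{-d}\rfloor,\qquad n=\lfloor p/(10^4\epsilon^2)\rfloor.$$
Since $p^{d^*+1}\le\epsilon^2$, we have $n\le p^{-d^*}$. Since $p\ge\epsilon^{2/3}$, we have $np\ge c\epsilon^{-2/3}$, whereas $\ell=O(\log(1/\epsilon))$. For small $\epsilon$, some matrix therefore satisfies the conclusions of both Lemmas 4 and 5.

If $p\le\epsilon^{2/(d+1)}$, then $m\ge n$. Otherwise $p\le k^{-1/(d-1)}$, and so $mp\ge k/2$. In either case, (4) is at least $cn/\ell^2$, which is the required bound.

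To obtain a single class, take one such class for each sufficiently small $\epsilon=2^{-i}$ and each $k\in\mathbb N\cup\{\infty\}$. Place these classes on disjoint domains, and extend each rule by zero. If $j$ instances are split among the domains as $j_1+j_2+\cdots$, they carry at most $1+C\sum_ij_i^d\le1+Cj^d$ patterns. The same count works for the dual class.

Now support $\mathcal D$ and $g$ on one domain. Rules from the other domains act as the zero rule, so the lower bound for that domain persists. Rounding a general $\epsilon$ up to a power of two changes only constants. ∎

The rate in Theorem 4 with $d^*=d$ is attained by a familiar class. Let $\mathcal F_{\sf lin}$ consist of the rules $\mathbb I[\langle\theta,x\rangle\ge\theta_0]$ on $\mathbb R^d$.

**Theorem 5 (Linear rules).** *For fixed $d\ge2$, all sufficiently small $\epsilon$ and all $256/\epsilon\le k\le\infty$,*
$$\sup_{\mathcal D}Q_k(\mathcal F_{\sf lin},\mathcal D,\epsilon)=\tilde\Theta\big(\epsilon^{-2d/(d+1)}\big).$$

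Halfspaces have both exponents equal to $d$, so the upper bound follows from Theorem 4(a). Appendix C derives the lower bound from Lemma 3. In the plane, for instance, about $\epsilon^{-4/3}$ comparisons of order $O(1/\epsilon)$ suffice, and an expert who can compare whole policies saves only logarithmic factors.

We leave open the exact logarithmic factors, and the trade-off for learners that may output rules outside $\mathcal F$.

## Appendix A. Other related work

**Learning from comparisons.** The model, the $1/k$ accuracy limit and binary search against a reference point are due to [BBDS21]. Kane, Lovett, Moran and Zhang [KLMZ17] use comparisons to infer labels in realizable classification. Kane, Lovett and Moran [KLM19] determine the signs of many sparse linear forms with few sparse queries. Cohen-Addad et al. [CA+25] optimize exactly over any set system on $n$ elements with $\tilde O(n^2)$ comparisons of feasible sets. The last two works seek exact answers, and their bounds are at least linear in the number of points. Our bounds for VC classes are sublinear in the sample size.

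**Discrepancy and variance reduction.** The two exponents that remain at $k=\infty$ are those of $\epsilon$-approximations [MWW93]. Discrepancy is also known to give space and communication bounds for approximate range counting [WY18, HY14]. These results do not constrain the order of a query. Moreover, an $\epsilon$-approximation for $\mathcal F$ need not approximate $V$ when $g$ is unknown.

Theorem 2 combines chaining with sampling in the manner of multilevel Monte Carlo [Hei98]. The partitions in Proposition 2 use a minimax form of the reweighting idea of Chazelle and Welzl [CW89]. The use of finite differences for halfspaces follows the discrepancy literature [CMS95].

**Adaptive and constrained measurements.** Lemma 3 uses Assouad's method with the Gaussian divergence calculation familiar from adaptive sensing [ACD13, PW13]. Restrictions on measurement vectors have been studied in sparse recovery [DMNW16], and bounded pool sizes in group testing [GGJZ19]. Those works recover a sparse signal. Here the utility is arbitrary, and only the decision class has structure.

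## Appendix B. Deferred proofs from Section 4

### B.1 Proof of Lemma 2

(a) Draw $n=\lceil4p\ell/\alpha^2\rceil$ points $x_i$ from $\mathcal D$. Let batch $i$ consist of $K$ copies of $(x_i,+1)$, and put $\hat V(h)=n^{-1}\sum_ih(x_i)z_i$.

Both $gh$ and $|h|$ lie in $[-1,1]$ and have variance at most $p$. By Bernstein's inequality, each empirical mean deviates by more than $\alpha$ with probability at most $2e^{-n\alpha^2/(4p)}\le2e^{-\ell}$. With probability $1-\beta$, none of these $2|H|$ deviations occurs. The empirical mean of $|h|$ is then at most $2p$, so weighing adds an error of at most $2p/K$.

(b) Let $p_h=\Pr[h\ne0]$. If $p_h=0$, put $\hat V(h)=0$. Otherwise, fill $b=\lceil2p^2\ell/(K\alpha^2)\rceil$ batches with independent pairs $(x,h(x))$, where $x\sim\mathcal D(\cdot\mid h\ne0)$. Let $\hat V(h)$ be $p_h$ times the average of their outputs $z_i$.

By Hoeffding's inequality, the sampling error exceeds $\alpha$ with probability at most $2e^{-bK\alpha^2/(2p^2)}\le2e^{-\ell}$. Weighing adds at most $p/K$. A union bound over $H$ finishes the proof. ∎

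### B.2 Proof of Lemma 3

Put
$$\lambda=48\sqrt{\ell/s}\le1,\qquad \sigma=\frac1{2\sqrt\ell},\qquad \kappa=\frac1{50\lambda^2}.$$
Suppose, for a contradiction, that every span $W$ of $q$ allowed vectors satisfies
$$\frac1{tm}\sum_{b,i}\|P_Wv_{b,i}\|_2^2\le\kappa.\tag{7}$$

**The prior.** Independently for each block, let $\theta_b=0$ with probability $1/2$. Otherwise call the block *active*, and let $\theta_b=\pm v_i$ with a uniform index and a uniform sign. Put
$$\xi^b=\sigma(Z^b+\lambda\theta_b),$$
where $Z$ is an independent standard Gaussian vector. Extend the player arbitrarily to inputs outside the cube, keeping its query constraints.

Let $E$ be the event that all coordinates of $Z$ have magnitude at most $\sqrt{2\ell}$, and that $|\langle a,Z^b\rangle|\le\sqrt{2\ell s}$ for all $a\in\mathcal A$ and all $b$. Then
$$\Pr[E^c]\le2t(n+|\mathcal A|)e^{-\ell}=0.02.$$
On $E$ we have $\|\xi\|_\infty\le\sigma(\sqrt{2\ell}+1)\le1$.

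Call an active block *missed* if $\langle\hat a^b,\theta_b\rangle$ is at most the midpoint of the smallest and largest values of $\langle a,\theta_b\rangle$ over $\mathcal A$. Let $R$ be the number of missed blocks.

**A successful player misses few blocks.** On $E$, a missed block satisfies
$$\max_a\langle a-\hat a^b,\xi^b\rangle\ge\sigma\Big(\frac{\lambda s}{12}-2\sqrt{2\ell s}\Big)\ge\frac{\sqrt s}2.$$
Every block contributes nonnegative regret. Hence success together with $E$ implies $R\le t/50$. For each fixed $\theta$, this joint event has probability at least $0.73$. The expected number of active blocks is $t/2$, so
$$\mathbb ER\le0.02t+0.27\cdot t/2=0.155t.\tag{8}$$

**Under (7), every player misses many blocks.** Fix $b$, $i$ and the values of $\theta$ in all other blocks. Let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be the laws of the random seed and the transcript when $\theta_b$ equals $0$, $v_i$ and $-v_i$. Let $W$ be the span of the queries made.

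Orthogonalize the queries as they arrive. A query in the span of earlier ones reveals nothing. Any other query reveals $\langle e,\xi/\sigma\rangle$, where $e$ is a unit vector determined by the past and orthogonal to the earlier queries. Given the past, this answer is Gaussian with variance one. Its mean under $\mathbb P_\pm$ differs from its mean under $\mathbb P_0$ by $\pm\lambda\langle e,v_{b,i}\rangle$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)=\frac{\lambda^2}2\,\mathbb E_0\|P_Wv_{b,i}\|_2^2.$$

Any output $\hat a^b$ is a miss for at least one of the two signs. By Pinsker's inequality, the miss probability averaged over the sign is at least
$$\frac12-\frac\lambda2\sqrt{\mathbb E_0\|P_Wv_{b,i}\|_2^2}.$$

Now average over $b$, $i$ and the other blocks. Conditioning on $\theta_b=0$ at most doubles the expectation of a nonnegative variable. By (7), the average of the quantity under the square root is therefore at most $2\kappa$. Jensen's inequality gives
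$$\mathbb ER\ge\frac t2\Big(\frac12-\frac\lambda2\sqrt{2\kappa}\Big)=0.2t,$$
which contradicts (8). Since $\kappa$ is a constant multiple of $s/\ell$, the lemma follows. ∎

### B.3 Proof of Lemma 4

(a) By Chernoff's bounds, the failure probability is at most $2me^{-np/8}\le0.02$.

(b) We use the matrix Bernstein inequality [Tro12, Theorem 1.6]. For independent centered $m\times n$ matrices $X_i$ of operator norm at most one, it states that
$$\Pr\Big[\Big\|\sum_iX_i\Big\|_{\rm op}\ge\tau\Big]\le(m+n)\exp\Big(-\frac{\tau^2}{2v+2\tau/3}\Big),$$
where $v$ is the larger of $\|\sum_i\mathbb EX_iX_i^\top\|_{\rm op}$ and $\|\sum_i\mathbb EX_i^\top X_i\|_{\rm op}$.

Splitting $\tilde A$ into its entries gives $v\le p\max\{m,n\}$. With probability $0.99$, we obtain $\|\tilde A\|_{\rm op}^2\le C(p(m+n)\ell+\ell^2)$. The last term is absorbed because $np\ge\ell$.

(c) A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/2}$ [BLM13, Theorem 6.10].

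For fixed $W$, the map $A\mapsto\|\tilde AP_W\|_F$ is convex and $1$-Lipschitz. Its second moment is $mp(1-p)\dim W\le mpq$. Hence
$$\Pr\big[\|\tilde AP_W\|_F>\sqrt{mpq}+\tau\big]\le e^{-\tau^2/2}.$$

Each allowed query is a sum of $k$ elements of $\{0,\pm e_1,\dots,\pm e_n\}$. There are therefore at most $(2n+1)^{kq}$ spans of $q$ queries. Take $\tau^2=2kq\log(2n+1)+10q$. The union bound over all spans and all $q\ge1$ is at most $\sum_qe^{-5q}<0.01$. Squaring gives (c). ∎

## Appendix C. Deferred proofs from Section 5

### C.1 Proof of Proposition 2

Use order $\lceil128/\epsilon\rceil$, so that $K\ge32/\epsilon$. Put $\delta=\epsilon^{2/(d^*+1)}$ and $\alpha=\epsilon/8$.

**Finding partitions.** For a partition $\mathcal P$ of the support, let $f_{\mathcal P}$ be the conditional mean of $f$ on each cell. Draw $x\sim\mathcal D$, and then draw $x'$ from $\mathcal D$ conditioned on the cell of $x$. We have
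$$\mathbb E|f-f_{\mathcal P}|=\mathbb E[2f_{\mathcal P}(1-f_{\mathcal P})]=\Pr[f(x)\ne f(x')].\tag{9}$$

Let $\nu$ be any distribution on $\mathcal F$. Apply Haussler's lemma to the dual class at radius $\delta/2$, and assign each instance to a nearest center. This gives a partition into at most $R=O(\delta^{-d^*})$ cells, such that $\nu\{f:f(x)\ne f(x')\}\le\delta$ whenever $x,x'$ share a cell. The $\nu$-average of (9) is then at most $\delta$.

By the minimax theorem, there is a distribution over partitions with at most $R$ cells under which (9) has mean at most $\delta$ for every $f$. Draw $T=\lfloor\log_2|\mathcal F|\rfloor+1$ partitions independently from it. By Markov's inequality and a union bound, with positive probability every $f$ has a partition $\mathcal P(f)$ among them for which (9) is at most $2\delta$. Fix such a list. No queries have been used so far.

**Estimation.** Write $p_G=\mathcal D(G)$, and let $f_G,g_G$ be conditional means on the cell $G$. Then
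$$V(f)=V(f-f_{\mathcal P(f)})+\sum_{G\in\mathcal P(f)}p_Gf_Gg_G.$$
Estimate the first term by Lemma 2(a), with $p=2\delta$ and $\beta=1/16$. Writing $\ell=\log(64|\mathcal F|)$, this takes $O(\delta\ell/\epsilon^2)$ batches.

For the second term, put $n_0=2\ell/\alpha^2$. In each cell $G$ of each partition, fill $b_G=\lceil p_Gn_0/K\rceil$ batches with independent points from $\mathcal D(\cdot\mid G)$, all with sign $+1$. Replace $g_G$ by the average output of these batches.

For a fixed $f$, the squared weights of the sampled points sum to at most $\sum_Gp_G^2/(b_GK)\le1/n_0$. By Hoeffding's inequality, the sampling errors for all $f$ are at most $\alpha$, except with probability $2|\mathcal F|e^{-\ell}\le1/16$. Weighing adds at most $1/K$.

With probability $7/8$, every $f$ therefore satisfies
$$|\rho\hat V(f)-V(f)|\le2\alpha+(4\delta+1)/K<\epsilon/2.$$
A maximizer of $\hat V$ then has excess risk at most $\epsilon$. The number of batches is
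$$O(\delta\ell/\epsilon^2)+T(R+n_0/K)=O\big(\ell^2\epsilon^{-2d^*/(d^*+1)}\big),$$
and Lemma 1 completes the proof. ∎

### C.2 Proof of Lemma 5

For $j\ge1/p$, there are at most $m+1\le2j^d$ patterns on any $j$ columns.

Now fix $j<1/p$ columns. There are at most $(j+1)^d$ patterns with at most $d$ ones. The number $Y$ of rows with more than $d$ ones in these columns is binomial, with mean at most $m(jp)^{d+1}\le pj^{d+1}$. Put $B=d^*+8>e^2$. Chernoff's bound gives
$$\Pr[Y\ge Bj^d]\le(epj/B)^{Bj^d}\le(pj/e)^{Bj^2}\le p^{Bj}.$$
The last step holds because $j\log(e/(pj))$ is increasing on $[1,1/p]$.

There are at most $p^{-d^*j}$ choices of $j$ columns, so the total failure probability is at most $\sum_{j\ge1}p^{8j}<0.01$. This proves the primal bound. The same argument applied to $A^\top$ proves the dual bound, which the zero rule does not affect. ∎

### C.3 Proof of the lower bound in Theorem 5

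**Reduction to the linear game.** Put $M=\lfloor(400d\epsilon)^{-2/(d+1)}\rfloor$, $s=M^{d-1}$ and $n=dM^d$. Index the hidden vector by $(x,y)\in[M]^{d-1}\times[dM]$, and set $\xi(x,0)=\xi(x,dM+1)=0$.

Let $\mathcal D$ be uniform on the $n'\le2n$ points $(x,y+\tfrac12)$ with $x\in[M]^{d-1}$ and $y\in\{0,\dots,dM\}$. Define
$$g(x,y+\tfrac12)=\tfrac12\big(\xi(x,y)-\xi(x,y+1)\big),$$
and let $g=0$ elsewhere. Every query is then a linear form in $\xi$.

A halfspace meets each vertical column in an initial or final segment. The sum of $g$ over that segment telescopes to zero or to $\pm\xi(x,y)/2$ for a single $y$. Hence
$$V(f)=\frac{\langle a_f,\xi\rangle}{2n'},\qquad a_f\in\{-1,0,1\}^n,\quad\|a_f\|_2^2\le s.$$

The set $\mathcal A$ of these vectors contains zero and has size $O(n^d)$. Excess risk $\epsilon$ implies regret at most $4\epsilon\le\sqrt s/(100n)$ in the game with $t=1$. Also $\ell=O(\log M)$, so $s\ge48^2\ell$ for small $\epsilon$.

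**The signals.** Let $I=\{\omega:1/8\le|\omega|\le1/4\}$ and
$$\psi(\tau)=4\int_Ie^{2\pi i\omega\tau}\,d\omega.$$
This function is real and bounded by one in magnitude. It satisfies $\psi(\tau)\ge1/2$ for $|\tau|\le1/2$.

For $\gamma\in\{0,\frac1M,\dots,\frac{M-1}M\}^{d-1}$ and $b\in[M]$, define
$$v_{\gamma,b}(x,y)=\psi(y-\langle\gamma,x\rangle-b).$$
There are $m=M^d$ such vectors. Consider the halfspace above the graph of $\langle\gamma,x\rangle+b$. In each column, its vector $a_f$ has a single entry $+1$, at a height within $1/2$ of the graph. Thus $\langle a_f,v_{\gamma,b}\rangle\ge s/2$, and the hypotheses of Lemma 3 hold.

**Near-orthogonality.** Given coefficients $z_{\gamma,b}$, put $\zeta_\gamma(\omega)=\sum_bz_{\gamma,b}e^{-2\pi i\omega b}$. Extend the sum over $y$ to all integers and apply Parseval's identity:
$$\Big\|\sum_{\gamma,b}z_{\gamma,b}v_{\gamma,b}\Big\|_2^2\le16\int_I\sum_x\Big|\sum_\gamma\zeta_\gamma(\omega)e^{-2\pi i\omega\langle\gamma,x\rangle}\Big|^2d\omega.\tag{10}$$

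The large sieve inequality [MV73] states that if the numbers $\phi_j$ are $\eta$-separated modulo one, then the matrix $(e^{2\pi i\phi_jx})_{j,\,x\in[M]}$ has squared operator norm at most $M+\eta^{-1}$.

For $\omega\in I$, the numbers $\omega j/M$ with $0\le j<M$ are $1/(8M)$-separated modulo one. The matrix in (10) is therefore a $(d-1)$-fold tensor power of a matrix with squared norm at most $9M$. A second use of Parseval's identity bounds (10) by $16\cdot9^{d-1}s\,\|z\|_2^2$.

It follows that every subspace $W$ of dimension at most $q$ satisfies
$$\sum_{\gamma,b}\|P_Wv_{\gamma,b}\|_2^2\le16\cdot9^{d-1}sq.$$
Lemma 3 now gives
$$q\ge\frac{cM^d}{\log M}\ge\frac{c\,\epsilon^{-2d/(d+1)}}{\log(1/\epsilon)}.\qquad∎$$

## References

- [ACD13] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 2013.
- [BBDS21] K. Bhatia, P. Bartlett, A. Dragan, J. Steinhardt. Agnostic learning with unknown utilities. *ITCS*, 2021. arXiv:2104.08482.
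- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BM02] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- [CA+25] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142.
- [CMS95] B. Chazelle, J. Matoušek, M. Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.*, 1995.
- [CW89] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.
- [DMNW16] M. Davenport, A. Massimino, D. Needell, T. Woolf. Constrained adaptive sensing. *IEEE Trans. Signal Process.*, 2016.
- [GGJZ19] V. Gandikota, E. Grigorescu, S. Jaggi, S. Zhou. Nearly optimal sparse group testing. *IEEE Trans. Inform. Theory*, 2019.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
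- [Hei98] S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity*, 1998.
- [HY14] Z. Huang, K. Yi. The communication complexity of distributed $\epsilon$-approximations. *FOCS*, 2014.
- [KLM19] D. Kane, S. Lovett, S. Moran. Near-optimal linear decision trees for $k$-SUM and related problems. *J. ACM*, 2019.
- [KLMZ17] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- [Mat99] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
- [MV73] H. Montgomery, R. Vaughan. The large sieve. *Mathematika*, 1973.
- [MWW93] J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 1993.
- [PW13] E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
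- [WY18] Z. Wei, K. Yi. Tight space bounds for two-dimensional approximate range counting. *ACM Trans. Algorithms*, 2018.
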